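# On the size of branch-and-bound trees for random quadratically-constrained cardinality minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much diagonal relaxation can save in a branch-and-bound search for the sparsest point of a random ellipsoid in $\mathbb R^N$. The instances are modeled on the experiments of Wei (2012). The center is uniformly distributed, and the matrix either has random eigenvectors and an inverse with moderately spread eigenvalues, or is a random perturbation of the identity. Branching is on single variables and nodes are selected best-first. With high probability, the continuous relaxation leads to $\exp\Theta(N^{2/3})$ nodes under every branching rule. For the diagonal relaxation, the smallest possible tree has $\exp\Theta(\sigma\sqrt N\log N)$ nodes, where the spread parameter $\sigma$ lies between a constant and $\log N$. A fixed ordering of the variables attains this bound. Wei's rule instead produces $\exp\Theta(\sigma^{1/2}N^{7/12})$ nodes, the largest order of exponent that any rule can have. For that rule the exponent is determined up to a factor $1+o(1)$.

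## 1 Introduction

The subject of this paper is the exact solution of

$$
\min_{x\in\mathbb R^N}\ \operatorname{card}(x)\qquad\text{s.t.}\qquad (x-c)^TQ(x-c)\le\gamma, \tag{1.1}
$$

where $Q\succ0$, $\gamma>0$, and $\operatorname{card}(x)$ counts nonzero components. Equivalently, one seeks the largest number $K^*$ of coordinates that vanish together at some point of an ellipsoid.

Wei [13] compared two relaxations of (1.1). The continuous relaxation is a weighted $1$-norm minimization. The diagonal relaxation uses the best concentric, coordinate-aligned enclosing ellipsoid and gives a bound $K_d\ge K^*$. Wei proved guarantees on $K_d/K^*$ and found that the diagonal relaxation can shorten branch-and-bound by orders of magnitude on random instances. In the most favorable class, the average tree had only 93, 151 and 187 nodes for $N=40$, $70$ and $100$. The analysis in [13] does not extend to tree sizes. It leaves open whether such slow growth persists, and whether another branching rule would do better.

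The closest earlier results concern binary linear programs. Dey, Dubey and Molinaro [4] bound the size of a best-first tree by counting binary points of small reduced cost, and obtain polynomial bounds for random programs with a fixed number of constraints. Borst, Dadush, Huiberts and Tiwari [2] develop this into a bound whose exponent is the square root of the dimension times the integrality gap, up to a constant. Our upper bounds follow their counting strategy. Lower bounds for linear problems include [3, 5]. For quadratic problems, Montanaro [11] bounds the tree size from above in the Sherrington–Kirkpatrick model, and Xu et al. [14] study tree sizes for structured instances with indicator variables. Conditional worst-case hardness in terms of the condition number is shown in [10]. We know of no previous tree-size analysis for the random instances of [13].

In this paper, both questions are answered under Assumption 2.1, which models three of Wei's four instance classes. The table lists the logarithm of the tree size for single-variable branching. All statements hold with probability tending to one. The lower bounds allow any node selection and an optimal initial solution, and the upper bounds assume best-first selection.

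| Relaxation | Branching rule | Logarithm of the tree size |
|---|---|---|
| continuous | every rule | $\Theta(N^{2/3})$ |
| diagonal | every rule | $\Omega(\sigma\sqrt N\log N)$ and $O(\sigma^{1/2}N^{7/12})$ |
| diagonal | outside-in (Sect. 4.3) | $\Theta(\sigma\sqrt N\log N)$ |
| diagonal | minimum margin [13] | $(1+o(1))\,\pi\sqrt{K^*(K_d-K^*)/3}=\Theta(\sigma^{1/2}N^{7/12})$ |

For bounded $\sigma$, the method of [13] therefore lowers the power of $N$ in the exponent from $2/3$ to $7/12$. A different branching rule lowers it to $1/2$, and no rule lowers it further. The constant for the minimum-margin rule comes from the Hardy–Ramanujan formula for the number of integer partitions.

Two features distinguish the analysis from the linear case. The ellipsoid changes its center and shape from node to node, so the semidefinite bound must be controlled uniformly over subproblems. In addition, the relaxation gap comes from all the variables likely to be zero, and it shrinks substantially only when many of them are fixed. This is why the order of branching changes the exponent.

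Sect. 2 describes the algorithm and the instances and collects basic estimates. The continuous relaxation is treated in Sect. 3 and the diagonal relaxation in Sect. 4. Sect. 5 lists the remaining questions.

### 1.1 Notation

We write $[m]=\{1,\dots,m\}$ and $L=\log N$, and $\triangle$ denotes symmetric difference. Subscripts that are sets select subvectors and submatrices, and subvectors are padded with zeros when necessary. Unmarked norms are Euclidean or spectral. The sum of the $k$ smallest terms of a sequence is $S_k$.

The letter $C$ denotes positive constants that may change between occurrences. These constants, and those implied by $O$, $\Omega$ and $\Theta$, depend only on $\sigma_0$ or $a$ in Assumption 2.1. A constant $C_\eta$ may also depend on $\eta$. The dimension $N$ is always taken sufficiently large, and *with high probability* means with probability tending to $1$.

## 2 Preliminaries

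Branch-and-bound is formalized in Sect. 2.1. All the properties of random instances that we need are established in Sect. 2.2. They are used in Sect. 2.3 to locate $K^*$ and to count nearly optimal sets of zeros. Throughout, $\gamma=1$ and $R=Q^{-1}$.

### 2.1 Subproblems and trees

Call $Z\subseteq[N]$ *feasible* if some feasible $x$ has $x_Z=0$. By [13, Sect. 2.1], this is equivalent to

$$E(Z):=c_Z^T(R_{ZZ})^{-1}c_Z\le1 .$$

A *node* $v=(Z,U,F)$ partitions the indices into those set to zero, those counted as nonzero, and those still *free*. Indices in $Z\cup U$ are *fixed*. Written in terms of $R$, the elimination in [13, Sect. 2.2] gives an instance of (1.1) on $F$ with right-hand side $1-E(Z)$, center $b$ and matrix $P^{-1}$, where

$$b=c_F-R_{FZ}(R_{ZZ})^{-1}c_Z,\qquad P=R_{FF}-R_{FZ}(R_{ZZ})^{-1}R_{ZF}. \tag{2.1}$$

In particular, $E(Z\cup\{n\})=E(Z)+b_n^2/P_{nn}$. Let $F^\circ$ consist of those $n\in F$ for which $Z\cup\{n\}$ is feasible. As in [13], the other free variables are eliminated before a relaxation is solved.

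We express both relaxations as upper bounds on the number of zeros. The bound is $-\infty$ if $Z$ is infeasible. Otherwise the diagonal bound is

$$
\begin{aligned}
B_d(v)&=|Z|+\max\{0\le k\le|F^\circ| : E_d(k)\le 1-E(Z)\},\\
E_d(k)&=\max\{S_k(\{D_{nn}b_n^2\}_{n\in F^\circ}) : D\text{ diagonal},\ 0\preceq D\preceq (P_{F^\circ F^\circ})^{-1}\}.
\end{aligned} \tag{2.2}
$$

Its value at the root is $K_d$. For the continuous bound $B_c$ we need only the result of [13, Sect. 3.3] that the relaxed number of nonzeros in $F^\circ$ is at most $|F^\circ|/2$. It gives

$$B_c(v)\ge |Z|+\lfloor |F^\circ|/2\rfloor. \tag{2.3}$$

A node is *expanded* by choosing $n\in F$ and creating two children, with $n$ moved to $Z$ and to $U$ respectively. The *branching rule* that chooses $n$ may depend arbitrarily on the instance and on the history of the search. The *minimum-margin rule* of [13] chooses $n$ to maximize $b_n^2/P_{nn}$.

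A node may be discarded only when its bound, or that of an ancestor, is at most the value of a known solution. The *size* of a tree is its number of nodes at termination. Moving indices of $F\setminus F^\circ$ to $U$ without branching changes the count by a factor of at most $2N+1$, which is immaterial here.

A set $Y$ is *consistent* with $v$ if $Z\subseteq Y\subseteq Z\cup F$. The nodes consistent with $Y$ form a path from the root to a leaf. Let $v(Y)$ be the first node on this path whose bound is at most $K^*$. Such a node exists whatever the node selection and initial solution, and our lower bounds use nothing else about the search.

Under *best-first* selection, an open node with the largest bound is processed next. Every expanded node then has bound at least $K^*$, since an open node containing an optimal solution is available until one is found. For upper bounds we use the following observation from [4]:

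$$\text{if every expanded node is consistent with a set in }\mathcal Y,\text{ the size is at most }2N|\mathcal Y|+1. \tag{2.4}$$

Indeed, each path contains at most $N$ expanded nodes.

### 2.2 Random instances

**Assumption 2.1.** The center is $c_n=\xi_n\sqrt{R_{nn}}$, where the $\xi_n$ are uniform on $[-1,1]$ and independent of each other and of $Q$. One of the following holds.

- **(A)** The eigenvector matrix of $Q$ is a uniformly random orthogonal matrix. The eigenvalues $\mu_n$ of $Q^{-1}$ are deterministic with mean $\bar\mu$. With $\sigma^2=\frac1N\sum_n(\mu_n/\bar\mu-1)^2$, they satisfy $\max_n\mu_n\le L^2\bar\mu$ and $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$.
- **(B)** $Q=I+A$, where $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent and uniform on $[-a,a]/\sqrt N$, for a constant $0<a<\sqrt3/2$. In this case we put $\sigma=1$.

In both cases $\sigma\le L$. Case (B) is Wei's fourth class. Suppose instead that the eigenvalues of $Q$ are drawn independently from a density proportional to $1/\lambda$ or $1/\lambda^2$ on $[1,\kappa]$, where $\sqrt N\le\kappa\le100N$. The eigenvalue conditions in (A) then hold with high probability, with $\sigma^2\sim\frac12\log\kappa$ and $\sigma^2\to\frac13$ respectively. Wei's class with uniformly distributed eigenvalues and growing $\kappa$ is not covered.

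Both bounds and the minimum-margin rule are unchanged by rescaling coordinates. We therefore rescale and relabel so that $R_{nn}=1$ and $|c_1|<\dots<|c_N|$. Put $W=R-I$ and

$$
K=\max\{k:\|c_{[k]}\|^2\le1\},\quad \tau=|c_K|,\quad t=\tau^2,\quad J=[4K],\quad \delta=\sigma\sqrt{K/N},\quad \varepsilon=\delta L .
$$

If $W$ were zero, $[K]$ would be an optimal set of zeros. To measure the effect of $W$, define for unit vectors $u_1,\dots,u_N$

$$q(Y)=c_Y^TWc_Y,\qquad q_u(y)=\sum_{i,j}W_{ij}y_iy_j\,u_i^Tu_j,\qquad \Gamma=\max_u q_u(c_{[K]}).$$

**Proposition 2.2.** *Under Assumption 2.1, the following hold with high probability.*

- **(P1)** *Every interval in $[0,1]$ of length $\ell$ contains $N\ell$ of the numbers $|c_n|$, up to an error of at most $N\ell/L+L^3$.*
- **(P2)** *$\|W_{SS}\|\le\varepsilon$ whenever $|S|\le7K$.*
- **(P3)** *$\|HWH\|\le C\delta$, where $H$ is diagonal with $H_{nn}=\min\{1,K/n\}$.*
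- **(P4)** *$\Gamma\ge\delta/C$.*
- **(P5)** *$\|Wc_{[K]}\|_\infty\le C\varepsilon\tau$, and $|q([m])|\le\varepsilon^2$ for all $m\le K$.*

Some consequences are recorded before the proof. By (P1), $|c_n|=(1+o(1))n/N$ uniformly for $n\ge L^4$. Hence

$$K\sim(3N^2)^{1/3},\qquad \tau\sim K/N,\qquad tK\to3,\qquad \|c_J\|^2\le65,\qquad c_n^2\le17t\ \ (n\in J). \tag{2.5}$$

Both $\delta$ and $\varepsilon$ are $N^{-1/6+o(1)}$, so $t=o(\varepsilon^2)$ and $\varepsilon^2=o(\delta)$. Property (P1) also gives, for $i<j$ and $x\ge0$,

$$|c_j|-|c_i|\le(1+o(1))\frac{j-i+2L^3}{N},\qquad \#\{n:|c_n^2-t|\le xt\}\le3xK+L^3. \tag{2.6}$$

By (P3), $w:=\|W_{JJ}\|\le C\delta$. For $y,y'$ supported on $J$, the Cauchy–Schwarz inequality gives

$$|q_u(y)-q_u(y')|\le w\,\|y-y'\|\,\|y+y'\| . \tag{2.7}$$

This covers $q$, by taking all $u_n$ equal. It also shows that $\Gamma\le w$, so $\Gamma=\Theta(\delta)$.

*Proof (Proposition 2.2).* Consider an interval whose endpoints are multiples of $1/N$. By Bernstein's inequality, an error exceeding $N\ell/L+L^3/2$ has probability at most $2e^{-L^2/C}$. A union bound and rounding of endpoints prove (P1). Now condition on the magnitudes $|\xi_n|$. This fixes $K$ and the labeling without changing the law of $Q$ or of the signs.

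*A tail bound.* We first find a matrix $\Sigma$, with high probability a scalar multiple of the original $Q^{-1}$, such that for each fixed unit vector $y$ and each $x\ge1$,

$$\Pr\Big\{|y^T(\Sigma-I)y|>C\big(\sigma\sqrt{x/N}+L^2x/N\big)\Big\}\le3e^{-x}. \tag{2.8}$$

It will also satisfy $\|\Sigma-I\|_F^2\ge\sigma^2N/C$ with high probability.

In case (A), take $\Sigma=Q^{-1}/\bar\mu$, so that $\|\Sigma-I\|_F^2=\sigma^2N$. The quadratic form is distributed as $\sum_n(\mu_n/\bar\mu-1)g_n^2/\|g\|^2$ with $g$ standard normal. For $x\le N/16$, apply Bernstein's inequality for subexponential variables [12] to the numerator and use $\Pr\{\|g\|^2<N/2\}\le e^{-N/16}$. For larger $x$, it suffices that the form is bounded by $L^2$.

In case (B), $\|A\|\to2a/\sqrt3$ in probability [7]. Fix $a'\in(2a/\sqrt3,1)$. Let $\varphi(z)=1/(1+z)$ on $[-a',a']$, extended continuously by constants. Invariance under signed permutations gives $\mathbb E\varphi(A)=sI$ with $s=\Theta(1)$, and we take $\Sigma=\varphi(A)/s$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. Thus $y^T\Sigma y$ is a $C/\sqrt N$-Lipschitz function of independent uniform variables on $[-1,1]$, and concentration on the cube [9] gives (2.8). The eigenvalues of $A$ have empirical variance $\|A\|_F^2/N\to a^2/3$, and $|\varphi'|\ge1/4$ on $[-a',a']$. This proves the Frobenius bound.

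*Proof of (P2).* The norm of a symmetric $m\times m$ matrix is at most twice the largest absolute value of its quadratic form on a fixed net of at most $9^m$ unit vectors [12]. Use (2.8) with $x=3mL$ and a union bound over all sets of size $m$. With high probability,

$$\|(\Sigma-I)_{SS}\|\le C\sigma\sqrt{|S|L/N}\qquad(|S|\le7K). \tag{2.9}$$

In particular, every entry of $\Sigma-I$ is $O(\sigma\sqrt{L/N})$. Since $W_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for $i\ne j$, we have $\|W_{SS}\|\le3\|(\Sigma-I)_{SS}\|$ for every $S$. This proves (P2), with the stronger bound $C\delta\sqrt L$.

*Proof of (P3).* For the prescribed sets $[m_j]$, where $m_j=\min\{2^jK,N\}$, it suffices to take $x=3m_j$. The corresponding submatrices of $W$ have norms $w_j\le C(2^{j/2}\delta+2^jL^2K/N)$. Splitting rows and columns at the $m_j$ gives

$$\|HWH\|\le C\sum_j2^{-j}w_j\le C(\delta+L^3K/N)\le C\delta .$$

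*Proof of (P4).* Let $S=\{n:K/2<n\le K\}$ and $\Phi=\sum_{i<j,\ i,j\in S}\Sigma_{ij}^2$. By permutation invariance, we may condition on $\Sigma$ and regard $S$ as a uniformly random set of its size. The diagonal contributes only $O(\sigma^2L)$ to $\|\Sigma-I\|_F^2$, so $\mathbb E\Phi\ge\sigma^2K^2/(CN)$. Inclusions of disjoint pairs in $S$ are negatively correlated, and a pair meets at most $2K$ pairs in $S$. Therefore

$$\operatorname{var}\Phi\le2K\max_{i\ne j}\Sigma_{ij}^2\;\mathbb E\Phi\le (CL/K)(\mathbb E\Phi)^2 .$$

With high probability, then, $\|W_{SS}\|_F^2\ge\delta^2K/C$. The matrix $I+W_{SS}/w$ is the Gram matrix of unit vectors $u_n'$. Put $u_n=\operatorname{sgn}(c_n)u_n'$ for $n\in S$, and take each remaining $u_n$ orthogonal to all the others. Since $c_n^2\ge t/5$ on $S$,

$$\Gamma\ge \frac{t\,\|W_{SS}\|_F^2}{5w}\ge\delta/C .$$

*Proof of (P5).* Condition on $W$ and use the independent signs of $c$. Each row of $W$, restricted to $[K]$, has norm at most $C\delta\sqrt L$. Hoeffding's inequality and a union bound give the first claim. The sequence $q([m])$ is a martingale, and $\mathbb E\,q([K])^2\le2t^2K\varepsilon^2$. By Kolmogorov's maximal inequality, the second claim fails with probability $O(1/(K\varepsilon^2))=o(1)$. ∎

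From now on, we fix an instance satisfying (P1)–(P5). The conclusions below therefore hold simultaneously for all branching rules.

### 2.3 Nearly optimal sets of zeros

By (P2), for $|S|\le7K$ we have $(R_{SS})^{-1}=I-W_{SS}+O(\varepsilon^2)$ in norm. Thus

$$E(S)=\|c_S\|^2-q(S)+O(\varepsilon^2\|c_S\|^2)=(1+O(\varepsilon))\|c_S\|^2. \tag{2.10}$$

Since $\|c_{[2K]}\|^2\to8$, no set of size $2K$ is feasible. Subsets of feasible sets are feasible, so every feasible $Z$ has $|Z|<2K$ and $\|c_Z\|^2\le2$.

Consider a node with $Z$ feasible, and let $T\subseteq F$ with $|T|\le4K$. By (2.1) and (P2),

$$b_T=c_T-W_{TZ}c_Z+O(\varepsilon^2)=c_T+O(\varepsilon),\qquad P_{TT}=I+W_{TT}+O(\varepsilon^2), \tag{2.11}$$

with errors measured in norm. If $T\subseteq J$ and $Y=Z\cup T$, expanding $\|b_T\|^2$ gives

$$E(Z)+\|b_T\|^2=\|c_Y\|^2-q(Y)+q(T)+O(\varepsilon^2). \tag{2.12}$$

The role of reduced cost is played by the *excess*

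$$\rho(Y)=\sum_{n\in Y\triangle[K]}|c_n^2-t| .$$

The difference $c_n^2-t$ changes sign at $n=K$, and $\|c_{[K]}\|^2=1+O(t)$. Hence

$$\|c_Y\|^2=1+t(|Y|-K)+\rho(Y)+O(t). \tag{2.13}$$

**Lemma 2.3.** *If $|Y|\le6K$ and $\|c_Y\|^2\le70$, then*

$$t\,|Y\triangle[K]|+\|c_Y-c_{[K]}\|^2\le C\big(\sqrt{\rho(Y)}+\varepsilon\big),\qquad |q(Y)|\le C\varepsilon\big(\sqrt{\rho(Y)}+\varepsilon\big).$$

*Moreover, $K^*=K+O(\varepsilon^2K)$.*

*Proof.* Write $\rho=\rho(Y)$, which is $O(1)$ by (2.13). Put $x=\sqrt\rho+\varepsilon$ and $h=c_Y-c_{[K]}$. At most $\rho/(xt)$ indices of $Y\triangle[K]$ have $|c_n^2-t|>xt$, and the others are counted by (2.6). Thus $t|Y\triangle[K]|\le Cx$. It follows that

$$\|h\|^2\le t|Y\triangle[K]|+\rho\le Cx,\qquad 2\tau\|h\|_1\le t|Y\triangle[K]|+\|h\|^2\le Cx .$$

Now apply (P5) and (P2) to $q(Y)=q([K])+2h^TWc_{[K]}+h^TWh$.

If $Y$ is feasible, (2.10) and (2.13) give

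$$t(|Y|-K)\le-\rho+C\varepsilon\sqrt\rho+C\varepsilon^2\le C\varepsilon^2 .$$

Conversely, let $Y=[K-j]$ with $j=\lceil C_1\varepsilon^2K\rceil$. By (2.6), $\rho(Y)=O(j^2/K^2)\le\varepsilon^2$. Hence $E(Y)\le1-tj+C\varepsilon^2$ with $C$ independent of $C_1$. This set is feasible if $C_1$ is large enough. ∎

**Lemma 2.4.** *Let $\mathcal N(x)$ be the number of sets $Y\subseteq[N]$ with $\rho(Y)\le x$. For $x\ge\varepsilon^2$, we have $\log\mathcal N(x)\le2K\sqrt x$. If also $x=o(1)$, then*

$$\log\mathcal N(x)\le(1+o(1))\frac\pi3K\sqrt x .$$

*Proof.* Put $\beta=\pi K/(6\sqrt x)$ and $f(z)=\log(1+e^{-\beta|z^2-t|})$. Summing $e^{\beta(x-\rho(Y))}$ over all $Y$ gives

$$\log\mathcal N(x)\le\beta x+\sum_nf(|c_n|).$$

The superlevel sets of $f$ in $[0,1]$ are intervals. Integrating (P1) over them bounds the sum by $(1+1/L)N\int_0^1f+L^3$. The substitution $s=\beta\tau(z-\tau)$ gives $\int_0^1f\le\Psi/(\beta\tau)$, where

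$$\Psi=\int_{-\beta t}^{\infty}\log\big(1+e^{-|s|(2+s/(\beta t))}\big)\,ds .$$

The integrand is at most $\log(1+e^{-|s|})$, so $\Psi\le\pi^2/6$. If $x\to0$, then $\beta t\to\infty$ and $\Psi\to\pi^2/12$ by dominated convergence. Since $N/\tau\sim K^2/3$ and $L^3=o(K\varepsilon)$,

$$\log\mathcal N(x)\le\Big(\frac\pi6+\frac{2\Psi}{\pi}+o(1)\Big)K\sqrt x .$$

Both claims follow. ∎

## 3 Continuous relaxation

We begin with the continuous relaxation, which serves as the baseline. Its exponent has the same order as that obtained by discarding infeasible nodes alone.

**Theorem 3.1.** *Under Assumption 2.1, with high probability, every tree based on $B_c$ has size $\exp\Theta(N^{2/3})$.*

*Proof.* An expanded node is consistent with its own set $Z$. This set is feasible, so $\rho(Z)\le5$ by (2.13). The upper bound follows from (2.4) and Lemma 2.4.

For the lower bound, include each index of $J$ in a random set $Y$ independently with probability $1/400$. By (2.5) and Markov's inequality, $\|c_Y\|^2\le1/2$ with probability at least $1/2$. At any node consistent with such a $Y$, (2.10) shows that $Z$ is feasible and $F\cap J\subseteq F^\circ$. If at most $K$ indices of $J$ are fixed, then (2.3) gives $B_c\ge\lfloor3K/2\rfloor>K^*$.

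So with probability at least $1/2$, the node $v(Y)$ fixes more than $K$ indices of $J$. A given node of this kind is consistent with $Y$ with probability at most $(399/400)^K$. There are therefore at least $\frac12(400/399)^K$ nodes. ∎

## 4 Diagonal relaxation

In Sect. 4.1, the bound $B_d$ is estimated from both sides at a general node. These estimates give a lower bound for all branching rules in Sect. 4.2, and a rule that matches it in Sect. 4.3. The minimum-margin rule is analyzed in Sect. 4.4.

### 4.1 Bounds at a single node

The first lemma shows that the relaxation underestimates the quadratic constraint by nearly $\Gamma$ as long as most of $[K]$ remains free.

**Lemma 4.1.** *For every $\eta\in(0,1)$ there is a constant $\alpha>0$ with the following property. Let $Y\subseteq J$ be consistent with $v$, and suppose that $\|c_Y\|^2\le1+(1-\eta)\Gamma$. If $Y$ and $T=Y\cap F$ each differ from $[K]$ in at most $\alpha K$ indices, then $B_d(v)\ge|Y|$.*

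*Proof.* The set $Z=Y\setminus T$ has at most $2\alpha K$ elements, so $\|c_Z\|^2\le1/2$ for small $\alpha$. Hence $Z$ is feasible and $T\subseteq F^\circ$.

Let $u$ attain $\Gamma$, and let $X$ be the Gram matrix of the vectors $b_nu_n$, $n\in T$. Take any $D$ admissible in (2.2). Minimizing both quadratic forms over the coordinates outside $T$ gives $D_{TT}\preceq(P_{TT})^{-1}$. By (2.11),

$$\sum_{n\in T}D_{nn}b_n^2=\operatorname{tr}(D_{TT}X)\le\operatorname{tr}\big((P_{TT})^{-1}X\big)=\|b_T\|^2-q_u(b_T)+O(\varepsilon^2).$$

Together with (2.12), this gives

$$E(Z)+E_d(|T|)\le\|c_Y\|^2-q(Y)+q(T)-q_u(b_T)+O(\varepsilon^2).$$

The vectors $c_Y$, $c_T$ and $b_T$ all lie within $C(\sqrt\alpha+\varepsilon)$ of $c_{[K]}$. By (2.7), the right-hand side is at most

$$1-\eta\Gamma+C\delta\sqrt\alpha+O(\varepsilon^2).$$

By (P4), this is less than $1$ if $\alpha$ is small enough. ∎

The next lemma goes in the opposite direction. It associates a set of small excess with every node whose bound is large.

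**Lemma 4.2.** *Let $d\in[0,\varepsilon]^J$ satisfy $W_{JJ}\preceq\operatorname{Diag}(d)$, and define*

$$G(T)=\sum_{n\in T}d_nc_n^2-q(T)\ge0\qquad(T\subseteq J).$$

*At every node with $Z$ feasible, there is a set $T\subseteq F\cap J$ such that $Y=Z\cup T$ satisfies*

$$t\,(B_d(v)-K)+\rho(Y)\le q(Y)+G(T)+C\varepsilon^2. \tag{4.1}$$

*If $B_d(v)\ge K^*$, then also*

$$\sqrt{\rho(Y)}\le\sqrt{G(T)}+C\varepsilon. \tag{4.2}$$

*Proof.* Define a diagonal matrix $D$ by

$$D_{nn}^{-1}=\begin{cases}1+d_n+C_1\delta^2,& n\in J,\\ c_n^2/(4t),& n\notin J.\end{cases}$$

For $n\notin J$ we have $c_n^2/t=(1+o(1))(n/K)^2$ and $(n/K)^2>16$. Hence $D_{nn}^{-1}-1\ge(n/K)^2/6$.

Split any vector as $y=y'+y''$, with parts supported on $J$ and on its complement, and put $z=H^{-1}y''$. Since $\|H^{-1}y'\|\le4\|y'\|$, (P3) gives

$$
\begin{aligned}
y^TWy&\le\sum_{n\in J}d_ny_n^2+C\delta\big(8\|y'\|\|z\|+\|z\|^2\big)\\
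&\le\sum_{n\in J}(d_n+C_1\delta^2)y_n^2+\tfrac16\|z\|^2
\end{aligned}
$$

for a suitable constant $C_1$. Thus $R\preceq D^{-1}$. As $P\preceq R_{FF}$, the restriction of $D$ to $F^\circ$ is admissible in (2.2).

Every sequence satisfies $S_k(\{a_n\})\ge tk-\sum_n(t-a_n)_+$. Taking $k=B_d(v)-|Z|$, we obtain

$$tB_d(v)\le t|Z|+1-E(Z)+\sum_{n\in F}(t-D_{nn}b_n^2)_+ . \tag{4.3}$$

A positive term with $n\notin J$ requires $|b_n|<|c_n|/2$, and hence $|b_n-c_n|^2>t$. By (2.11), any collection of at most $K$ such indices has at most $C\varepsilon^2/t=o(K)$ members. The same bound therefore holds for their total number, and these terms contribute $O(\varepsilon^2)$.

Let $T$ index the positive terms in $J$. Using $D_{nn}\ge1-d_n-C_1\delta^2$, $d_n\le\varepsilon$ and (2.11), their sum is at most

$$t|T|-\|b_T\|^2+\sum_{n\in T}d_nc_n^2+O(\varepsilon^2).$$

Substituting in (4.3) and applying (2.12) and (2.13) proves (4.1).

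The set $Y$ meets the hypotheses of Lemma 2.3. If $B_d(v)\ge K^*$, that lemma turns (4.1) into $\rho(Y)\le G(T)+C\varepsilon\sqrt{\rho(Y)}+C\varepsilon^2$, which implies (4.2). ∎

The choice $d_n=w$ will suffice for orders of magnitude. For the sharp constant, a nearly optimal $d$ is needed.

**Lemma 4.3.** *For every $\eta\in(0,1)$ there is a vector $d\in[0,C_\eta\delta]^J$ with $W_{JJ}\preceq\operatorname{Diag}(d)$ and $\sum_{n\le K}d_nc_n^2\le(1+\eta)\Gamma$. Furthermore,*

$$K_d-K^*=(1+o(1))\,\Gamma/t=\Theta(\sigma\sqrt N). \tag{4.4}$$

*Proof.* The number $\Gamma$ is the maximum of $\operatorname{tr}(W_{[K][K]}X)$ over $X\succeq0$ with $X_{nn}=c_n^2$. This program is strictly feasible. By duality, there is $d^*$ with $W_{[K][K]}\preceq\operatorname{Diag}(d^*)$ and $\sum_{n\le K}d_n^*c_n^2=\Gamma$. Since $W$ has zero diagonal, $d^*\ge0$.

For a constant $\theta\in(0,1)$, let $S=\{n\le K:d_n^*\le w/\theta\}$. Put $d_n=d_n^*+\theta w$ on $S$ and $d_n=w+w/\theta$ on $J\setminus S$. The cross terms satisfy

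$$2w\|y_S\|\|y_{J\setminus S}\|\le\theta w\|y_S\|^2+(w/\theta)\|y_{J\setminus S}\|^2 ,$$

so $W_{JJ}\preceq\operatorname{Diag}(d)$. Also $d_n\le2w/\theta$ on $J$, and $d_n\le(1+\theta)d_n^*+\theta w$ on $[K]$. Since $w\le C\Gamma$, a small $\theta$ proves the first claim. This $d$ is allowed in Lemma 4.2 because $C_\eta\delta\le\varepsilon$ for large $N$.

At the root, $Y=T$ in (4.1). With Lemma 2.3 and $\rho=\rho(Y)$, this gives

$$t(K_d-K)\le(1+\eta)\Gamma+C_\eta\delta(\sqrt\rho+\varepsilon)-\rho+C\varepsilon^2\le(1+\eta)\Gamma+o(\delta).$$

For $\eta<1/2$, Lemma 4.1 applied at the root to $Y=[K+\lfloor(1-2\eta)\Gamma/t\rfloor]$ gives $t(K_d-K)\ge(1-2\eta)\Gamma-t$. Since $\eta$ is arbitrary and $t(K^*-K)=o(\delta)$, (4.4) follows. ∎

### 4.2 Bounds for arbitrary branching rules

By (4.4), the approximation ratio $K_d/K^*$ tends to $1$. Nevertheless, no branching rule achieves a tree of polynomial size.

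**Theorem 4.4.** *Under Assumption 2.1, with high probability, every tree based on $B_d$ has size at least*

$$\exp\Omega(\sigma\sqrt N\log N).$$

*Under best-first selection, every such tree has size at most $\exp O(\sigma^{1/2}N^{7/12})$.*

*Proof.* For the upper bound, take $d_n=w$ in Lemma 4.2. Then $G(T)\le2w\|c_T\|^2\le C\delta$, so every expanded node is consistent with a set of excess at most $C\delta$. By (2.4) and Lemma 2.4, the logarithm of the size is $O(K\sqrt\delta)=O(\sigma^{1/2}N^{7/12})$.

For the lower bound, let $p=\Gamma/20$. Form a random set $Y$ from $[K+\lceil2pK\rceil]$ by deleting each index of $[K]$ independently with probability $p$. By (2.5), we always have $\|c_Y\|^2\le1+7p\le1+\Gamma/2$. With probability $1-o(1)$, at most $3pK/2$ indices are deleted. In that case

$$|Y|\ge K+pK/2>K^*,\qquad |Y\triangle[K]|=o(K).$$

Let $\alpha$ be given by Lemma 4.1 for $\eta=1/2$, and put $r=\lceil\alpha K/2\rceil$. For a set $Y$ as above, any consistent node with fewer than $r$ fixed indices in $[K]$ has $B_d\ge|Y|>K^*$. Hence $v(Y)$ fixes at least $r$ indices of $[K]$.

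Reveal membership in $Y$ along the path to $v(Y)$, and afterwards in any order. Each newly examined index of $[K]$ is deleted with probability $p$, independently of the past. With probability $1-o(1)$, at least $pr/2$ of the first $r$ are deleted. So with probability at least $1/2$, the node $v(Y)$ has $|U\cap[K]|\ge pr/2$.

A given node with this property is consistent with $Y$ with probability at most $p^{pr/2}$. The tree thus has at least $\frac12p^{-pr/2}$ nodes. Finally, $pr=\Theta(\delta K)=\Theta(\sigma\sqrt N)$ and $\log(1/p)\ge L/7$. ∎

### 4.3 An optimal branching order

The *outside-in rule* branches in a fixed order, that of decreasing $|c_n^2-t|$. Variables whose status is least in doubt are treated first, and those near the threshold last. The order is familiar from core algorithms for the knapsack problem [1]. Computing it requires only the numbers $c_n^2/(Q^{-1})_{nn}$ of the original instance and sorting.

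The reason for this order is that the gap and the cost of a wrong decision then decrease together. When the free variables satisfy $|c_n^2-t|\le xt$, the gap $G(T)$ is roughly at most $\delta x$, while each earlier departure from $[K]$ has cost at least $xt$. The number of affordable departures is $O(\delta K)$ at every scale $x$.

**Theorem 4.5.** *Under Assumption 2.1, with high probability, the outside-in rule with the bound $B_d$ and best-first selection produces a tree of size $\exp\Theta(\sigma\sqrt N\log N)$.*

*Proof.* Only the upper bound remains to be proved. All nodes at a given depth less than $N$ have the same free set $F$. Define $x$ by $xt=\max_{n\in F}|c_n^2-t|$. By (2.5) and (2.6), every $T\subseteq F\cap J$ has $\|c_T\|^2\le C(x+\varepsilon)$. Lemma 4.2 with $d_n=w$ assigns to each expanded node at this depth a consistent set $Y$ with

$$\rho(Y)\le C(\delta x+\varepsilon^2).$$

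If $\delta x\le\varepsilon^2$, Lemma 2.4 bounds the number of these sets, and hence of these nodes, by $\exp O(K\varepsilon)$.

If $\delta x>\varepsilon^2$, then $\rho(Y)\le C\delta x$. Each fixed index in $Y\triangle[K]$ contributes at least $xt$ to $\rho(Y)$, so there are at most $C\delta K$ such indices. They determine the node, so there are at most $(N+1)^{C\delta K}$ expanded nodes at this depth.

Both counts are $\exp O(\delta KL)$. Summing over the depths completes the proof. ∎

### 4.4 The minimum-margin rule

The minimum-margin rule works approximately from the largest $|c_n|$ downward. It reaches the doubtful variables while nearly all of $[K]$ is free, and so must enumerate them against the full root gap.

**Theorem 4.6.** *Under Assumption 2.1, with high probability, the minimum-margin rule with the bound $B_d$ and best-first selection produces a tree with*

$$\log(\text{size})=(1+o(1))\,\pi\sqrt{\frac{K^*(K_d-K^*)}{3}}=\Theta(\sigma^{1/2}N^{7/12}).$$

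*The lower bound holds for every node selection.*

The rule is adaptive, and the centers $b$ move as zeros are added. The following lemma shows that on any one path, only a few indices are taken far out of order. Its proof uses the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 4.7.** *Let $v$ be a node of a minimum-margin tree with $Z$ feasible. There is a set $\Lambda$ with $|\Lambda|\le8L^4\varepsilon^2/t=N^{1/3+o(1)}$ such that*

$$j\le i+4K/L$$

*whenever $i\in J\setminus\Lambda$ is fixed and $j\notin\Lambda$ is free at $v$.*

*Proof.* Let $\emptyset=Z_0\subset\dots\subset Z_r=Z$ be the successive zero sets on the path to $v$. Put $y_l=(R_{Z_lZ_l})^{-1}c_{Z_l}$, padded with zeros. For $l\le l'$, the vector $Ry_{l'}$ agrees with $c$ on $Z_l$, so $y_l^TRy_{l'}=E(Z_l)$. With (P2), this gives

$$\|y_{l'}-y_l\|^2\le2\,(y_{l'}-y_l)^TR\,(y_{l'}-y_l)=2\big(E(Z_{l'})-E(Z_l)\big). \tag{4.5}$$

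At a node with zero set $Z_l$, every free index has $b_n=c_n-(Wy_l)_n$. Define

$$\Lambda=\{n:\max_l|(Wy_l)_n|>\tau/L\},$$

and let $S\subseteq\Lambda$ with $|S|\le K$.

Each $y_l$ is a sum of increments over dyadic subintervals of $[0,r]$, with at most one interval of each length. There are at most $2L$ lengths. By (4.5) and $E(Z)\le1$, the squared norms of all increments of one length sum to at most $2$. The Cauchy–Schwarz inequality and the bound $\|W_{SZ}\|\le\varepsilon$ now give

$$\frac{|S|\,t}{L^2}\le\sum_{n\in S}\max_l|(Wy_l)_n|^2\le2L\cdot2L\cdot2\varepsilon^2 .$$

Thus $|S|\le8L^4\varepsilon^2/t<K$. Since $S$ was arbitrary, $\Lambda$ obeys the same bound.

Now take $i$ and $j$ as in the statement. When $i$ was selected, $j$ was free, so $|b_j|/\sqrt{P_{jj}}\le|b_i|/\sqrt{P_{ii}}$ at that node. By (2.11), $P_{ii}$ and $P_{jj}$ are $1+O(\varepsilon^2)$. Since $|c_i|\le5\tau$, it follows that $|c_j|\le|c_i|+3\tau/L$. Property (P1) completes the proof. ∎

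*Proof (Theorem 4.6).* By (2.5), (4.4) and $K^*\sim K$, the claim is that the logarithm of the size is $(1+o(1))\frac\pi3K\sqrt\Gamma$. Fix $\eta\in(0,1/2)$.

*Upper bound.* Let $v$ be expanded. Apply Lemma 4.2 with the vector $d$ of Lemma 4.3, obtaining $Y$ and $T=Y\cap F$. Since $G(T)\le C_\eta\delta$, (4.2) gives $\rho(Y)=o(1)$. Hence $|Y\triangle[K]|=o(K)$ by Lemma 2.3.

We show that $T$ is nearly an initial segment. Take $\Lambda$ from Lemma 4.7, and let $m\le K$ be the largest integer with $[m]\setminus\Lambda\subseteq F$. Then $[m]\setminus T\subseteq\Lambda\cup([K]\setminus Y)$. If $m=K$, then $T\setminus[m]\subseteq Y\setminus[K]$. If $m<K$, the index $m+1$ is fixed and lies outside $\Lambda$, so every element of $T\setminus\Lambda$ is at most $m+1+4K/L$. In either case $|T\triangle[m]|=o(K)$, and so $\|c_T-c_{[m]}\|=o(1)$.

By (2.7) and (P5), $q(T)=o(\delta)$. By the choice of $d$, $\sum_{n\in T}d_nc_n^2\le(1+\eta)\Gamma+o(\delta)$. Inequality (4.2) now gives $\rho(Y)\le(1+2\eta)\Gamma$. By (2.4) and Lemma 2.4,

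$$\log(\text{size})\le(1+o(1))\frac\pi3K\sqrt{(1+2\eta)\Gamma}.$$

*Lower bound.* Put

$$k=K^*+1,\qquad m=\lfloor(1-2\eta)\Gamma K^2/6\rfloor=N^{7/6+o(1)},\qquad M=\lceil N^{5/8}\rceil=o(K).$$

The number of partitions of $m$ satisfies [8]

$$\operatorname{par}(m)\sim\frac{e^{\pi\sqrt{2m/3}}}{4\sqrt3\,m}.$$

At most $m\operatorname{par}(m-M)$ partitions have a part exceeding $M$. By conjugation, the same bound applies to those with more than $M$ parts. Since $M/\sqrt m=N^{1/24-o(1)}$, both counts are $o(\operatorname{par}(m))$.

Pad each remaining partition $\lambda_1\ge\lambda_2\ge\cdots$ with zeros, and associate with it the set

$$Y=\{k+1-i+\lambda_i:1\le i\le k\}.$$

These sets are distinct, have $k$ elements, and satisfy $[k-M]\subseteq Y\subseteq[k+M]$. They form a family $\mathcal Y$ with

$$\log|\mathcal Y|=(1+o(1))\frac\pi3K\sqrt{(1-2\eta)\Gamma}.$$

The sum of the elements of $Y$ exceeds that of $[k]$ by $m$. If $s=|Y\setminus[k]|=|[k]\setminus Y|$, this difference is at least $s^2$, so $s\le\sqrt m$. Pair the added indices with the removed ones and apply (2.6). This gives

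$$\|c_Y\|^2-\|c_{[k]}\|^2\le(1+o(1))\frac{2\tau}{N}\big(m+2L^3\sqrt m\big)=(1+o(1))\frac{6m}{K^2}.$$

By Lemma 2.3, $\|c_{[k]}\|^2=1+O(\varepsilon^2)$. Hence $\|c_Y\|^2\le1+(1-\eta)\Gamma$ for all $Y\in\mathcal Y$.

Let $\alpha$ be given by Lemma 4.1. Since $B_d(v(Y))<|Y|$ and $|Y\triangle[K]|=o(K)$, the node $v(Y)$ fixes at least $(\alpha-o(1))K$ indices of $[K]$. Its parent $v'$ has bound greater than $K^*$, so its zero set is feasible, and it fixes at least $\alpha K/2$ indices of $[K]$.

Take $\Lambda$ from Lemma 4.7 for $v'$. Some fixed index outside $\Lambda$ is at most $K-\alpha K/4$. Every free index outside $\Lambda$ is therefore at most

$$K-\alpha K/4+4K/L\le k-M,$$

and so belongs to all members of $\mathcal Y$. Consequently, at most $2^{|\Lambda|}$ members of $\mathcal Y$ are consistent with $v'$. It follows that

$$\log(\text{size})\ge\log|\mathcal Y|-N^{1/3+o(1)}=(1+o(1))\frac\pi3K\sqrt{(1-2\eta)\Gamma}.$$

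Since $\eta$ was arbitrary, the two bounds prove the theorem. ∎

## 5 Conclusion and future work

On the random instances of Assumption 2.1, the diagonal relaxation reduces the exponent of best-first branch-and-bound by a power of $N$, but it cannot make the search polynomial. With single-variable branching, the smallest attainable exponent has order $\sigma\sqrt N\log N$, and a fixed ordering achieves it. The minimum-margin rule has the larger exponent given in Theorem 4.6. These results are asymptotic, and they do not establish which rule is faster at the dimensions tested in [13].

The leading constant for the best branching rule remains open. The uniform eigenvalue class of [13] also remains open, since a few eigenvalues of $Q^{-1}$ are then far above their mean. Finally, our lower bound is specific to concentric, coordinate-aligned enclosing ellipsoids. It would be interesting to find the exponents for banded or tree-structured enclosing ellipsoids and for the perspective relaxation [6].
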